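# Online Feature Adaptation with a Matrix Gain Learns Spectral Subspaces of Nonreversible Markov Chains from a Single Cost

Claude

*Autonomous unpublished manuscript*

A critic that adapts $K$ orthonormal features needs only one of them to represent the value function. We show that its sampling noise can determine the other $K-1$, from one trajectory and one discounted cost, on finite irreducible Markov chains that need not be reversible. We assume a nonzero value function and a temporal difference error with positive variance in every state. The weights use a $K\times K$ gain that is estimated online. The step-sizes of the weights and the features are $n^{-\alpha}$ and $n^{-\beta}$, with $0<\alpha<\beta$ and $\alpha+\beta\le1$.

With a TD(0) critic and a spectral gap, the spare features converge to the slow invariant subspace of the TD matrix, compressed to the orthogonal complement of the value function. With a single-trajectory residual gradient critic and a spectral gap, the features converge to the subspace that best approximates the value functions of all costs, among subspaces containing the observed value function. Both results hold for almost every initial feature matrix, with probability tending to one as the initial step-sizes are reduced. They remain valid while a slower actor changes the policy, provided the gap stays open. For a fixed policy and $\alpha+\beta>1$ with $\beta<1$, the features instead freeze near a point determined by their initialization. Without the gain, TD(0) can converge to features orthogonal to the slowest nonconstant mode.

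Additional Key Words and Phrases: Markov decision processes, feature adaptation, temporal difference learning, residual gradient scheme, Grassmann manifold, stochastic approximation, invariant subspaces

## 1. INTRODUCTION

We first describe the question that motivates this article.

### 1.1. Feature Adaptation and Spare Features

A critic in reinforcement learning approximates the value function $V$ of a policy by $\Phi r$, where $\Phi$ is an $N\times K$ feature matrix and $r$ is a weight vector. Prabuchandran et al. [2016], building on Bhatnagar et al. [2013], learn $\Phi$ together with $r$. Their weights move on a fast timescale, the range of $\Phi$ moves more slowly on the Grassmann manifold, and the actor is slowest. For the average cost criterion, they show that every local minimizer of the Bellman error represents the value function exactly. Their analysis needs two independent successors of each state, and they leave the TD(0) critic open.

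Representing $V$ fixes one feature and leaves $K-1$ *spare* features free. One would like these to be useful for other costs and policies. The usual candidates are spectral: eigenvectors or invariant subspaces associated with the transition matrix $P$, or singular vectors of $(I-\gamma P)^{-1}$. Existing analyses obtain such features from temporal difference (TD) learning by training on many auxiliary costs. With a single cost, the mean ordinary differential equation (ODE) stops as soon as $V$ is represented.

The mean ODE misses a timescale. If the weights and features have step-sizes $a_n\gg b_n$, the weights fluctuate with covariance of order $a_n$. The feature update is quadratic in the weights, so these fluctuations produce a drift of order $a_nb_n$. This drift is summable under the customary square-summable step-sizes. When it is not summable, it governs the limit of the spare features.

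### 1.2. Our Contributions

We consider finite irreducible chains with $V\ne0$ and nondegenerate TD noise, and step-sizes $a_n=n^{-\alpha}$, $b_n=n^{-\beta}$ with $0<\alpha<\beta<1$. All conclusions hold with high probability when the iteration starts at a large index. Items 1 and 2 assume $\alpha+\beta\le1$ and hold for almost every initial feature matrix.

1. **TD(0) without reversibility (Theorem 5.9).** A suitable gain makes the weight fluctuations isotropic, whatever the chain and the noise. The spare features then follow continuous-time orthogonal iteration for the compression of $D(I-\gamma P)$ to $V^\perp$, where $D$ holds the stationary probabilities. Given a gap in the real parts of the eigenvalues, they converge to its slow invariant subspace. This flow need not be the gradient flow of any regularizer.

2. **Optimal features for all costs (Theorem 5.10).** We give a residual gradient critic that needs only one trajectory. Given a spectral gap, its features converge to a minimizer of both the worst-case and the mean square approximation error over all costs, subject to representing $V$.

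3. **The role of the hypotheses (Theorems 5.11 and 6.1).** For a fixed policy and $\alpha+\beta>1$, the features converge near the limit of the mean ODE. If the gain is omitted, TD(0) can miss the slowest nonconstant mode of a four-state chain entirely.

Items 1 and 2 allow any sufficiently slow actor, provided the gap holds throughout its parameter set. The features then track the subspace of the current policy. The algorithms store $O(NK)$ numbers and use no auxiliary cost, injected noise, or simulator.

### 1.3. Related Work

Spectral features were advocated by Mahadevan and Maggioni [2007]. Ghosh and Bellemare [2020] show that invariant subspaces make TD learning stable off-policy. Lyle et al. [2021] connect TD feature dynamics with spectral subspaces when many heads with fixed weights are trained.

The closest convergence results concern mean ODEs with a full set of costs. Tang and Munos [2023] take $P$ symmetric and a cost matrix $R$ with $RR^T=I$, and show that a spectral trace objective is monotone. They raise the question of what the representation converges to. Le Lan et al. [2023] take $N$ indicator costs, uniform sampling, and a real diagonalizable $P$. They show that invariant subspaces are equilibria and that nondominant ones are unstable. They also identify singular vectors of $(I-\gamma P)^{-1}$ as optimal for least squares approximation over random costs. Li et al. [2026] analyze neural TD updates on a structured family of MDPs, where the learned features are those needed for the given task.

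The closest work on the mechanism is that of Kumar et al. [2022]. They derive a condition that noise imposes on stable TD fixed points, in terms of the solution of a Lyapunov equation, and associate it with harmful co-adaptation of features. They do not determine a limiting subspace. Noise-induced motion along a manifold of equilibria goes back to Katzenberger [1991] and was developed for gradient descent by Blanc et al. [2020] and Li et al. [2022]. We borrow from this literature the use of the limit map of the mean flow. Log-determinant drifts also appear there; see Shalova et al. [2024].

Several other ingredients are known. Our TD gain combines the gradient-TD direction of Sutton et al. [2009] with the efficient weighting of Hansen [1982]. The effect of preconditioning by an inverse noise covariance is discussed by Mandt et al. [2017]. For stochastic subspace iteration, see Oja and Karhunen [1985]. Reusing stored transitions is a familiar response to the double sampling problem of Baird [1995]. Our proofs use Poisson equations [Benveniste et al. 1990] and a lock-in argument [Benaïm 1999; Borkar 2008].

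Section 2 sets out the framework. Section 3 introduces two flows on the Grassmannian, and Section 4 gives the algorithms. Section 5 contains the convergence analysis and the main theorems. Section 6 presents the counterexample, and Section 7 concludes.

## 2. THE MDP FRAMEWORK AND CRITIC PRELIMINARIES

### 2.1. The Discounted Cost Criterion

Consider a Markov decision process (MDP) with states $\{1,\dots,N\}$, finitely many actions, single-stage cost $k(i,a)$, and discount factor $\gamma\in(0,1)$. The state and action at time $n$ are $X_n$ and $Z_n$. Actions are drawn from a randomized policy $\pi_\theta$, with $\theta$ in a compact convex set $\Theta$. A fixed policy corresponds to a singleton $\Theta$.

For a given $\theta$, let $P$ be the transition matrix, $d$ its stationary distribution, $D=\operatorname{diag}(d)$, and $\bar k$ the vector of expected costs. The value function is $V=(I-\gamma P)^{-1}\bar k$. We usually suppress the dependence on $\theta$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $|\cdot|$ for the Euclidean or Frobenius norm.

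**ASSUMPTION 1.** *The policy $\pi_\theta$ is infinitely differentiable on a neighborhood of $\Theta$, and $P$ is irreducible for every $\theta\in\Theta$.*

**ASSUMPTION 2.** *For every $\theta\in\Theta$, we have $V\neq0$ and*
$$\sigma^2(i):=\operatorname{Var}\big[k(X_n,Z_n)+\gamma V(X_{n+1})\mid X_n=i\big]>0\quad\text{for all } i.$$

Put $v=V/|V|$ and $Q=I-vv^T$.

### 2.2. Two Single-Trajectory Critics

Let $2\le K\le N-1$. Feature matrices satisfy $\Phi^T\Phi=I$, and we identify the range of $\Phi$ with the projector $\Pi=\Phi\Phi^T$. With $x_n=e_{X_n}-\gamma e_{X_{n+1}}$, both critics use the direction
$$g_n=\big(k(X_n,Z_n)-x_n^T\Phi_nr_n\big)z_n. \tag{1}$$

- The **TD critic** takes $z_n=e_{X_n}$.
- The **residual gradient (RG) critic** takes $z_n=e_{X_n}-\gamma e_{\mathrm{succ}_n(X_n)}$. Here $\mathrm{succ}_n(i)$ is the state that followed the last visit to $i$ before time $n$. It is arbitrary if there was no such visit.

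Let $Y_n=X_n$ for TD and $Y_n=(X_n,\mathrm{succ}_n)$ for RG. Define
$$w_n=\big(k(X_n,Z_n)-x_n^TV\big)z_n.$$
By the Bellman equation, $w_n$ has zero conditional mean given the past.

**LEMMA 2.1.** *For fixed $\theta$, the chain $Y_n$ has a single recurrent class. Under its stationary law,*
$$H:=E[z_nx_n^T]=\begin{cases}D(I-\gamma P)&\text{(TD)},\\ (I-\gamma P)^TD(I-\gamma P)&\text{(RG)},\end{cases}$$
*and $\Sigma:=E[w_nw_n^T]$ is positive definite. There is $\lambda_0>0$ such that $\xi^TH\xi\ge\lambda_0|\xi|^2$ for all $\xi$ and all $\theta\in\Theta$.*

PROOF. Fix a path of positive probability that makes a transition from every state. From any value of $Y_n$, the chain can reach the start of this path and follow it. This always produces the same value of $Y$, so there is a single recurrent class.

Apart from the first, the entries $\mathrm{succ}(i)$ read at successive visits to $i$ are independent with law $P(i,\cdot)$. By the ergodic theorem, this is their stationary law given $X_n=i$. The formulas for $H$ follow.

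Next, $\Sigma=\sum_id(i)\sigma^2(i)E[z_nz_n^T\mid X_n=i]$. It is positive definite because the $N$ vectors $E[z_n\mid X_n=i]$ are linearly independent. The last claim is immediate for RG. For TD it follows from $\xi^TDP\xi\le\xi^TD\xi$. ∎

For each $\Phi$, set
$$M=\Phi^TH\Phi,\quad \Sigma_\Phi=\Phi^T\Sigma\Phi,\quad r_\Phi=M^{-1}\Phi^THV,\quad y_\Phi=H(V-\Phi r_\Phi). \tag{2}$$
Thus $r_\Phi$ is the equilibrium weight vector, and $\Phi^Ty_\Phi=0$.

## 3. FLOWS ON THE GRASSMANNIAN OF FEATURES

### 3.1. The Mean Flow

With the weights at equilibrium, the mean ODE for the features is
$$\dot\Phi=y_\Phi r_\Phi^T. \tag{3}$$
For RG this is, up to a constant factor, the Grassmannian gradient flow of Prabuchandran et al. [2016]. Define
$$\mathcal Z_\theta=\{\Pi:\Pi V=V\},\qquad \Omega_\theta=\{\Phi:\Phi^THV\neq0\}.$$
The set $\mathcal Z_\theta$ is a manifold of equilibria of dimension $(K-1)(N-K)$. The set $\Omega_\theta$ is open and has full measure. On it, put $f=|y_\Phi|^2/|r_\Phi|^2$, and put $f=\infty$ elsewhere.

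**LEMMA 3.1.** *The finite sublevel sets of $f$ in $(\theta,\Phi)$ are compact, and along (3),*
$$\dot f\le-2\lambda_0|r_\Phi|^2f. \tag{4}$$
*The solution from $\Phi\in\Omega_\theta$ converges to a matrix $\Phi^\infty$ whose range contains $V$. Its path has length $O(\sqrt f)$, uniformly on sublevel sets.*

PROOF. Drop the subscript $\Phi$. Since $HV=y+H\Phi r$, we have $|HV|\le(\sqrt f+|H|)|r|$. Hence $|r|$ is bounded below on sublevel sets, and these are compact.

Let $\hat V=\Phi r$ and let $\hat V'$ be its time derivative. Then $\hat V'=|r|^2y+\Phi\dot r$ and $\dot y=-H\hat V'$. Differentiating $\Phi^Ty=0$ gives $\Phi^T\dot y=-|y|^2r$. Therefore
$$-\hat V'^{\,T}H\hat V'=\langle\hat V',\dot y\rangle=|r|^2\langle y,\dot y\rangle-|y|^2\langle r,\dot r\rangle=\tfrac12|r|^4\dot f.$$
Since $y\perp\Phi\dot r$, we have $|\hat V'|\ge|r|^2|y|$, which proves (4). The speed $|y||r|$ is $O(\sqrt f)$ and so decays exponentially. ∎

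Define the *limit map* $\Psi(\theta,\Phi)=\Phi^\infty(\Phi^\infty)^T$. For $\Phi^TX=0$, write $\mathrm d\Psi[X]$ for its derivative in the direction $X$, and similarly for other functions.

We use the following theorem of Falconer [1983]. Suppose a smooth vector field vanishes on a smooth submanifold. Suppose also that, at each point of the submanifold, the number of eigenvalues of the linearization with negative real part equals the codimension. Then the set of points converging to a point of the submanifold is open, and the map to the limit is smooth.

**LEMMA 3.2.** *The map $\Psi$ is smooth in $(\theta,\Phi)$ on $\{f<\infty\}$ and has the following properties.*

(a) $\mathrm d\Psi[y_\Phi r_\Phi^T]=0$.

(b) *If $\Pi\in\mathcal Z_\theta$, then $\mathrm d\Psi[X]=X\Phi^TQ+Q\Phi X^T$. In particular, $\mathrm d\Psi[xr_\Phi^T]=0$ whenever $\Phi^Tx=0$.*

(c) *For fixed $\theta$, preimages of null subsets of $\mathcal Z_\theta$ are null.*

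PROOF. At a point of $\mathcal Z_\theta$, the linearization of (3) on the Grassmannian is
$$X\mapsto-H^\perp Xr_\Phi r_\Phi^T,\qquad H^\perp=H-H\Phi M^{-1}\Phi^TH.$$
For $\Phi^Tx=0$, put $\tilde x=x-\Phi M^{-1}\Phi^THx$. Then $x^TH^\perp x=\tilde x^TH\tilde x\ge\lambda_0|x|^2$. So the linearization vanishes on the tangent space $\{X:Xr_\Phi=0\}$ of $\mathcal Z_\theta$, and is stable on the complementary space $\{xr_\Phi^T\}$. Falconer's theorem, applied with $\dot\theta=0$, gives smoothness.

Property (a) says that $\Psi$ is constant along solutions. Differentiating it on $\mathcal Z_\theta$ shows that $\mathrm d\Psi$ vanishes on the range $\{xr_\Phi^T\}$ of the linearization. Also, $\Psi=\Pi$ on $\mathcal Z_\theta$. These two facts give (b).

By (b), $\Psi$ is a submersion near $\mathcal Z_\theta$. By invariance under the flow, it is a submersion on all of $\Omega_\theta$. This gives (c). ∎

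### 3.2. The Noise-Induced Flow

We study three schemes, each specified by a critic and a target gain $\Lambda$. In each, the eigenvalues of $\Lambda M$ have positive real part. Hence the equation
$$\mathcal L(C):=\Lambda MC+C(\Lambda M)^T=\Lambda\Sigma_\Phi\Lambda^T \tag{5}$$
has a unique solution $C$, which is smooth in $(\theta,\Phi)$. It plays the role of the covariance of the weights divided by their step-size.

| Scheme | Critic | Target gain $\Lambda$ | Solution $C$ |
|---|---|---|---|
| Plain TD | TD | $I$ | depends on $M$ and $\Sigma_\Phi$ |
| Gain TD | TD | $M^T\Sigma_\Phi^{-1}$ | $I/2$ |
| Gain RG | RG | $\Sigma_\Phi^{-1}$ | $M^{-1}/2$ |

The last two entries follow by substitution. For Gain TD, both $\Lambda M$ and $\Lambda\Sigma_\Phi\Lambda^T$ equal $M^T\Sigma_\Phi^{-1}M$, so no symmetry of $M$ is needed.

The *noise-induced flow* on $\mathcal Z_\theta$ is
$$\dot\Pi=\mathcal G(\theta,\Pi):=-(I-\Pi)H\Phi C\Phi^TQ-Q\Phi C\Phi^TH^T(I-\Pi). \tag{6}$$
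The matrix $\Phi C\Phi^T$ does not depend on the choice of orthonormal basis, so $\mathcal G$ is well defined. In a basis $\Phi=[v,W]$, the flow reads
$$\dot W=-(I-\Pi)H\Phi C\Phi^TW. \tag{7}$$
Let $\varphi_t$ denote this flow, with $\theta$ held constant, on the compact set $\mathcal Z=\{(\theta,\Pi):\theta\in\Theta,\ \Pi\in\mathcal Z_\theta\}$.

## 4. THE FEATURE ADAPTATION ALGORITHMS

Fix $\varsigma>0$. For a symmetric matrix $S$, let $[S]$ be the matrix obtained by raising all eigenvalues below $\varsigma$ to $\varsigma$. Let $\Gamma$ denote Gram–Schmidt orthonormalization.

---

**ALGORITHM 1: Online feature adaptation with a matrix gain**

**Initialization.** Choose $\theta_{n_0}$, $\Phi_{n_0}$, $r_{n_0}$, and $Y_{n_0}$. Set $\hat M_{n_0}=\hat\Sigma_{n_0}=0$.

**Execution.** For $n=n_0,n_0+1,\dots$, draw $Z_n\sim\pi_{\theta_n}(X_n,\cdot)$, observe $X_{n+1}$, and form $g_n$ by (1).

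**(A) Fast timescale.** Let $\Lambda_n=I$ for Plain TD, $\Lambda_n=\hat M_n^T[\hat\Sigma_n]^{-1}$ for Gain TD, and $\Lambda_n=[\hat\Sigma_n]^{-1}$ for Gain RG. Update
$$\hat M_{n+1}=\hat M_n+a_n\big(\Phi_n^Tz_nx_n^T\Phi_n-\hat M_n\big),$$
$$\hat\Sigma_{n+1}=\hat\Sigma_n+a_n\big(\Phi_n^Tg_ng_n^T\Phi_n-\hat\Sigma_n\big),$$
$$r_{n+1}=r_n+a_n\Lambda_n\Phi_n^Tg_n.$$

**(B) Medium timescale.**
$$\Phi_{n+1}=\Gamma\big(\Phi_n+b_n(I-\Pi_n)g_nr_n^T\big).$$

**(C) Slow timescale.** The actor chooses $\theta_{n+1}\in\Theta$ by any nonanticipating rule.

---

**ASSUMPTION 3.** *The step-sizes are $a_n=n^{-\alpha}$ and $b_n=n^{-\beta}$, with $0<\alpha<\beta<1$. For some $c_0\ge0$ and $\eta>\alpha+\beta$,*
$$|\theta_{n+1}-\theta_n|\le c_0(1+|r_n|)\,n^{-\eta}.$$
*Further, $\Sigma\succeq\varsigma I$ for all $\theta\in\Theta$.*

For example, $(\alpha,\beta,\eta)=(0.3,0.5,1)$ is allowed. By Lemma 2.1, the last condition holds for every sufficiently small $\varsigma$.

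*Remark 4.1.* Algorithm 1 differs from the critic of Prabuchandran et al. [2016] in several respects. It has a gain, draws no second successor, and allows step-sizes that are not square-summable. It also uses $g_n$ directly in step (B), without an intermediate average. Our theorems concern Algorithm 1 as stated.

We keep the initial values fixed as $n_0$ varies. An event holds *with high probability* if, for some $\delta>0$, its probability is at least $1-\exp(-n_0^\delta)$ for all sufficiently large $n_0$. How large $n_0$ must be may depend on the model and the initial values.

## 5. CONVERGENCE ANALYSIS

We first find the limit sets of (6). We then analyze the recursions from the fastest timescale to the slowest, and show that the features follow (6) on the clock $\sum a_nb_n$. Assumptions 1–3 are in force throughout.

### 5.1. Characterization of the Limit Sets

Let $\ell\ge0$ be continuous on $\mathcal Z$, and let $\mathcal B\subset\mathcal Z$ be relatively open and contain $\{\ell=0\}$. We call $(\ell,\mathcal B)$ an *attracting pair* if $\ell\circ\varphi_t\to0$ uniformly on compact subsets of $\mathcal B$. The pair is *almost global* if, for every $\theta$, the section of $\mathcal B$ has full measure in $\mathcal Z_\theta$.

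**Gain TD.** Let $B$ be the restriction of $QHQ$ to $v^\perp$. Order its eigenvalues so that $\operatorname{Re}\mu_1\le\dots\le\operatorname{Re}\mu_{N-1}$. Call $j$ a *gap index* if $j\in\{0,N-1\}$, or if $\operatorname{Re}\mu_j<\operatorname{Re}\mu_{j+1}$ for all $\theta\in\Theta$. For a gap index $j$, let $\mathcal U_j$ be the real invariant subspace belonging to $\mu_1,\dots,\mu_j$. Let $\Pi^{(j)}(\theta)$ be the orthogonal projector onto $\operatorname{span}(v)\oplus\mathcal U_j$.

**PROPOSITION 5.1.** *Let $p\le K-1\le q$ be gap indices. For Gain TD,*
$$\ell(\theta,\Pi)=|(I-\Pi)\Pi^{(p)}|+|(I-\Pi^{(q)})\Pi| \tag{8}$$
*belongs to an almost global attracting pair.*

PROOF. Since $C=I/2$, Equation (7) becomes $\dot W=-\frac12(I-WW^T)BW$. Hence the range $\mathcal W_t$ of $W(t)$ equals $e^{-tB/2}\mathcal W_0$.

Let $\mathcal B$ consist of the points at which the spectral projection onto $\mathcal U_p$ maps $\mathcal W_0$ onto $\mathcal U_p$, and the spectral projection onto $\mathcal U_q$ is injective on $\mathcal W_0$. These are maximal rank conditions, and they hold where $\ell=0$. Thus $\mathcal B$ is open, and each section is the complement of a proper algebraic subset.

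Let $j\in\{p,q\}$, and let $\Xi$ be a linear map from $\mathcal U_j$ to the complementary invariant subspace. The gap implies that $\Xi_t=e^{-tB/2}\Xi e^{tB/2}$ tends to zero, uniformly over bounded $\Xi$ and $\theta\in\Theta$.

On $\mathcal B$, the space $\mathcal W_0$ contains the graph of such a map on $\mathcal U_p$, and is contained in the graph of such a map on $\mathcal U_q$. Both maps can be chosen bounded on compact subsets of $\mathcal B$. The same inclusions hold between $\mathcal W_t$ and the graphs of the corresponding maps $\Xi_t$. The claim follows. ∎

**Gain RG.** Let $\lambda_1\ge\dots\ge\lambda_{N-1}$ be the eigenvalues of $QH^{-1}Q$ on $v^\perp$. If $\lambda_{K-1}>\lambda_K$, let $\Pi^*(\theta)$ project onto the span of $v$ and the leading $K-1$ eigenvectors.

**PROPOSITION 5.2.** *Suppose $\lambda_{K-1}>\lambda_K$ for all $\theta\in\Theta$. For Gain RG, there is an almost global attracting pair with $\{\ell=0\}=\{(\theta,\Pi^*(\theta)):\theta\in\Theta\}$.*

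PROOF. Let $S=H-Hvv^TH/(v^THv)$, regarded as an operator on $v^\perp$. By block inversion, $S^{-1}=QH^{-1}Q$ on $v^\perp$, and
$$H\Phi M^{-1}\Phi^TW=SW(W^TSW)^{-1}.$$
So (7) is the gradient flow of $\frac14\log\det(W^TSW)$. Let $\ell$ be $\log\det(W^TSW)$ minus its minimum for the given $\theta$.

The critical points are the invariant subspaces of $S$. The only minimizer is $\Pi^*$. At every other critical point, $\ell\ge\log(\lambda_{K-1}/\lambda_K)$, and some eigenvector inside the subspace has a larger $S$-eigenvalue than some eigenvector outside. Rotating the first toward the second is a direction of strictly negative curvature.

An analytic gradient flow on a compact manifold converges to a single critical point [Łojasiewicz 1984]. For a $C^1$ diffeomorphism, the set of points converging to fixed points having an eigenvalue of modulus greater than one is null [Lee et al. 2019]. Apply this to $\varphi_1$. Almost every solution therefore converges to $\Pi^*$.

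Let $\mathcal B$ be the set of points whose solutions converge to $\Pi^*$. These are exactly the solutions that enter $\{\ell<\log(\lambda_{K-1}/\lambda_K)\}$, so $\mathcal B$ is open. Dini's theorem gives uniform convergence on compact subsets. ∎

### 5.2. Envelopes and Negligible Sequences

Fix any of the three schemes and initial values with $\Phi_{n_0}\in\Omega_{\theta_{n_0}}$. Choose $\varepsilon>0$ so small that $\zeta_n=n^{-\varepsilon}$ satisfies
$$\max\Big\{a_n,\ \frac{b_n}{a_n},\ \frac1{nb_n},\ \frac{n^{-\eta}}{a_nb_n}\Big\}\le\zeta_n^{100}. \tag{9}$$
A quantity without an index is evaluated at time $n$, and $\Delta$ denotes a forward difference. Define
$$u=r-r_\Phi,\qquad \xi=\Phi r-V=\Phi u-H^{-1}y_\Phi,\qquad h=u^TGu,$$
where $G=I$ for the TD schemes and $G=M$ for Gain RG. Then
$$g=-H\xi+\nu,\qquad \nu=w-(zx^T-H)\xi,\qquad \Phi^TH\xi=Mu. \tag{10}$$

For a constant $c_1\in(0,1/40]$ chosen in Proposition 5.6, let
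$$E^a_n=\prod_{j=n_0}^{n-1}(1-c_1a_j),\qquad E^b_n=\prod_{j=n_0}^{n-1}(1-c_1b_j),\qquad \omega_n=\prod_{j=n_0}^{n-1}(1-a_j).$$
Define the deterministic envelopes
$$U=(1+2\sqrt{f_{n_0}})E^b+\zeta^{10}\sqrt a,\qquad R=(1+2\sqrt{h_{n_0}})E^a+\zeta^{10}E^b+\zeta^{-2}\sqrt a.$$
Let $\tau$ be the first $n$ with $f_n>U_n^2$ or $h_n>R_n^2$.

Up to time $\tau$, all iterates stay in a compact set on which $f$ is bounded. For large $n_0$, this set depends on neither $n_0$ nor $c_1$. The symbols $\lesssim$ and $O(\cdot)$ refer to times $n<\tau$ and hide deterministic constants independent of $n$ and $n_0$. We always take $n_0$ sufficiently large. Since $S\mapsto[S]^{-1}$ is Lipschitz,
$$|y_\Phi|\lesssim U,\quad |u|\lesssim R,\quad |\xi|\lesssim U+R,\quad |\Delta r|+|\Delta\xi|+|\Delta\Lambda_n|\lesssim a,\quad|\Delta\Phi|\lesssim b.$$
The envelopes are decreasing, and (9) gives
$$U_{n+1}\ge(1-2c_1b)U,\qquad R_{n+1}\ge(1-2c_1a)R, \tag{11}$$
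$$U\lesssim\zeta^{-10}R,\quad R\lesssim\zeta^{-12}U,\quad a\le\zeta^4R^2,\quad a\le\zeta^{-20}U^2,\quad R+\frac{R^2}U\lesssim E^a+\zeta^{10}. \tag{12}$$
In particular, $b\le\zeta^{80}U^2$ and $a\le\zeta^{40}U$.

Let $s$ be one of the sequences $a$, $b$, $ab$. We call a sequence $\rho_n$ *$s$-negligible* if
$$\Big|\sum_{j=m}^{n-1}\rho_j\Big|\lesssim\zeta_m\Big(1+\sum_{j=m}^{n-1}s_j\Big)\qquad\text{for all } n_0\le m<n\le\tau.$$
The following sequences are $s$-negligible:

- any sequence that is $O(\zeta s)$;
- the increments of a sequence that is $O(\zeta)$ up to and including time $\tau$;
- any sequence that is $O(\zeta aE^a+\zeta bE^b)$, since $\sum aE^a$ and $\sum bE^b$ are at most $1/c_1$.

Each of $UR$, $R^3$, $\zeta^5R^2$, and $a(U+R)$ is $O(E^a+\zeta E^b+\zeta a)$. Hence
$$\text{any sequence that is } O\big(bUR+bR^3+\zeta^5bR^2+ab(U+R)\big)\text{ is }ab\text{-negligible}. \tag{13}$$

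**LEMMA 5.3.** *Let $s\in\{a,b\}$ and $c\in(0,1]$. If $\rho$ is $s$-negligible, then for $n\le\tau$,*
$$\Big|\sum_{j=n_0}^{n-1}\rho_j\prod_{i=j+1}^{n-1}(1-cs_i)\Big|\lesssim\zeta_n.$$

PROOF. Put $T_m=\sum_{j=m}^{n-1}s_j$. Summation by parts bounds the left side by a constant times
$$e^{-cT_{n_0}}\zeta_{n_0}(1+T_{n_0})+\sum_{m<n}s_me^{-cT_m}\zeta_m(1+T_m).$$
Since $\varepsilon/j\le cs_j/2$, we have $\zeta_m\le\zeta_ne^{cT_m/2}$. Comparison with $\int_0^\infty(1+t)e^{-ct/2}dt$ finishes the proof. ∎

**LEMMA 5.4.** *Let $p_n$ be adapted. Suppose $|p_n|\lesssim\bar p_n$ and $|\Delta p_n|\lesssim\bar p'_n$ for deterministic sequences with $\bar p^{\,2}\lesssim\zeta^3s$. Outside an event of probability $O(\sum_{m\ge n_0}e^{-m^\varepsilon})$, the following hold.*

(a) *If $p$ is matrix-valued and $\bar p'$ is $s$-negligible, then $\langle p,zx^T-H\rangle$ and $\langle p,ww^T-\Sigma\rangle$ are $s$-negligible.*

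(b) *If $p$ is vector-valued and $\bar p'(U+R)+a\bar p$ is $s$-negligible, then $p^T\nu$ is $s$-negligible.*

PROOF. First let $m_{j+1}$ be bounded martingale differences, and set $\rho_j=\langle p_j,m_{j+1}\rangle1_{\{j<\tau\}}$. Then $\rho_j^2\le\bar c\,\zeta_j^3s_j$ for a constant $\bar c$. By Hoeffding's lemma, for each starting index $i$,
$$\exp\Big(\pm\zeta_i^{-2}\sum_{j=i}^{n-1}\rho_j-\tfrac12\bar c\,\zeta_i^{-4}\sum_{j=i}^{n-1}\zeta_j^3s_j\Big)$$
is a supermartingale in $n$. By the maximal inequality, it ever exceeds $e^{1/\zeta_i}$ with probability at most $e^{-i^\varepsilon}$. A union bound over $i$ and the sign shows that $\rho$ is $s$-negligible.

For (a), let $\kappa_j$ be either centered quantity. By Lemma 2.1, the Poisson equation for its conditional mean has a bounded solution $\hat\kappa(\theta,Y)$ that is Lipschitz in $\theta$. Hence
$$\kappa_j=m_{j+1}+\hat\kappa(\theta_j,Y_j)-\hat\kappa(\theta_{j+1},Y_{j+1})+O(j^{-\eta}),$$
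with bounded martingale differences $m_{j+1}$. The first term has just been treated, and the last is $O(\zeta^{100}ab)$. Summation by parts of the middle terms leaves boundary terms $O(\zeta)$ and summands $O(\bar p')$.

For (b), use (10). The term $p^Tw$ is a martingale difference. Apply (a) to the weights $p\xi^T$, whose increments are $O(\bar p'(U+R)+a\bar p)$. ∎

Both lemmas remain true, with the same proofs, if $\zeta$ is replaced by $\zeta^{20}$ in their statements and in the definition of negligibility. We apply Lemma 5.4 finitely many times, entrywise for matrix-valued sums. From now on we work on the intersection of the resulting events, which holds with high probability.

### 5.3. The Fast and Medium Timescales

**PROPOSITION 5.5.** *We have $\hat M_n=(1-\omega_n)M+O(\zeta^{20})$ and $|\Lambda_n-\Lambda|\lesssim U+R+\zeta^{20}$.*

PROOF. The error $\tilde M_n=\hat M_n-(1-\omega_n)M$ starts at zero and satisfies
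$$\tilde M_{n+1}=(1-a)\tilde M_n+a\Phi^T(zx^T-H)\Phi+O(b).$$
Apply Lemmas 5.3 and 5.4(a) with $\zeta^{20}$ in place of $\zeta$, taking $s=a$, $\bar p=a$, and $\bar p'=ab$. This gives the first claim.

Likewise, $\tilde\Sigma_n=\hat\Sigma_n-\Sigma_\Phi$ satisfies
$$\tilde\Sigma_{n+1}=(1-a)\tilde\Sigma_n+a\Phi^T(ww^T-\Sigma)\Phi+O(b)+O(a(U+R)).$$
The initial error contributes $O(\omega_n)=O(R)$. The noise and the $O(b)$ term contribute $O(\zeta^{20})$ as before. The last term contributes $O(U+R)$ by induction, since (11) gives $U_{n+1}+R_{n+1}\ge(1-a/2)(U+R)$. Finally, $[\Sigma_\Phi]=\Sigma_\Phi$ by Assumption 3. ∎

We record three expansions. The matrix to which $\Gamma$ is applied has Gram matrix $I+O(b^2)$. So for any smooth function $F(\theta,\Phi)$, Taylor's formula and (9) give
$$\Delta F=b\,\mathrm dF[(I-\Pi)gr^T]+O(\zeta^{100}ab)=bJ_F\nu+O(b(U+R)). \tag{14}$$
Here $J_F\nu=\mathrm dF[(I-\Pi)\nu r^T]$. The linear map $J_F$ is bounded and has increments $O(a)$. Taking $F=r_\Phi$ and using (10), we get
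$$\Delta u=-a\Lambda_nMu+A\nu+O(b(U+R)),\qquad A=a\Lambda_n\Phi^T-bJ_{r_\Phi}, \tag{15}$$
with $|A|\lesssim a$ and $|\Delta A|\lesssim a^2$. Finally, since $-H\xi=y_\Phi-H\Phi u$,
$$(I-\Pi)gr^T=y_\Phi r_\Phi^T-(I-\Pi)H\Phi ur_\Phi^T+y_\Phi u^T-(I-\Pi)H\Phi uu^T+(I-\Pi)\nu r^T. \tag{16}$$

**PROPOSITION 5.6.** *For a suitable $c_1$, we have $\tau=\infty$ with high probability.*

PROOF. Choose $c\in(0,1/8]$ such that, before $\tau$, we have $\lambda_0|r_\Phi|^2\ge c$ and
$$u^TG\Lambda_nMu\ge c(1-\omega_n)h-O(\zeta^{20}R^2).$$
This is possible in each scheme. For Plain TD the left side is $u^TMu$. For Gain RG it is $(Mu)^T[\hat\Sigma_n]^{-1}Mu$. For Gain TD it is $(1-\omega_n)(Mu)^T[\hat\Sigma_n]^{-1}Mu+O(\zeta^{20}R^2)$, by Proposition 5.5. The constant $c$ depends only on the compact set of Section 5.2, so we may set $c_1=c/5$. Then (11) gives $R^2/R_{n+1}^2\le1+ca$ and $U^2/U_{n+1}^2\le1+cb$.

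*The weights.* We have $\Delta h=2u^TG\Delta u+O(a^2+bR^2)$. By (12) and (15),
$$h_{n+1}\le\big(1-2ca(1-\omega_n)\big)h+2u^TGA\nu+O(\zeta^4aR^2).$$
Put $\bar h=h/R^2$, which is at most one before $\tau$. Then
$$\bar h_{n+1}\le(1-ca)\bar h+3ca\omega_n+2R_{n+1}^{-2}u^TGA\nu+O(\zeta^4a).$$
Lemma 5.4(b) applies with $s=a$, $\bar p=a/R$, and $\bar p'=a^2/R^2\le\zeta^4a$. Also $\bar h_{n_0}\le1/4$ and $\sum a_n\omega_n\le1$. Lemma 5.3 therefore gives $\bar h_n\le5/8+O(\zeta_n)<1$ for $n\le\tau$.

*The features.* We need a feature error much smaller than the fluctuation of $u$, so the term linear in $u$ must be averaged out. Define the smooth vector $q(\theta,\Phi)$ by
$$q^T\Lambda Mu'=-\mathrm df[(I-\Pi)H\Phi u'r_\Phi^T]\qquad\text{for all }u'\in\mathbb R^K.$$
Since $|\mathrm df|\lesssim|y_\Phi|$, we have $|q|\lesssim U$. By (4), (14), and (16),
$$f_{n+1}\le(1-2cb)f+bq^T\Lambda Mu+bJ_f\nu+O\big(bUR(U+R)+\zeta^{100}ab\big).$$

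Let $\chi=(b/a)q^Tu$. Expand $\Delta(q^Tu)=q^T\Delta u+u^T\Delta q+O(ab)$, and use (14), (15), and Proposition 5.5. The relative change of $b/a$ is $O(1/n)=O(b)$. We obtain
$$\Delta\chi=-bq^T\Lambda Mu+\frac baq^TA\nu+\frac{b^2}au^TJ_q\nu+O(\mathcal E),$$
where, by (12),
$$\mathcal E:=bUR(U+R+\zeta^{20})+\frac{b^2}a(U+R)^2+\zeta^{100}ab\ \lesssim\ bU^2(E^a+\zeta^8).$$
Adding the two expansions gives
$$f_{n+1}\le(1-2cb)f-\Delta\chi+p^T\nu+O(\mathcal E),$$
with $|p|\lesssim bU$ and $|\Delta p|\lesssim b^2+abU$.

After division by $U_{n+1}^2$, each of the last three terms is $b$-negligible:

- Since $|\chi|/U^2\lesssim\zeta^{88}$ up to time $\tau$, we have $\Delta\chi/U_{n+1}^2=\Delta(\chi/U^2)+O(\zeta^{88}b)$.
- Lemma 5.4(b) applies to the noise with $s=b$, $\bar p=b/U$, and $\bar p'=b^2/U^2+ab/U\lesssim\zeta^{40}b$.
- The remainder is $O(bE^a+\zeta^8b)$.

Lemma 5.3 gives $f_n/U_n^2\le1/4+O(\zeta_n)<1$ for $n\le\tau$. Neither stopping condition can hold at $\tau$, so $\tau=\infty$. ∎

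### 5.4. The Noise-Induced Timescale

Write $\Psi_n=\Psi(\theta_n,\Phi_n)$.

**THEOREM 5.7.** *Consider any of the three schemes under Assumptions 1–3, with $\Phi_{n_0}\in\Omega_{\theta_{n_0}}$. With high probability, $\Phi_nr_n-V^{\theta_n}\to0$, $\Pi_n-\Psi_n\to0$, and*
$$\Psi_{n+1}=\Psi_n+a_nb_n\,\mathcal G(\theta_n,\Psi_n)+\rho_n, \tag{17}$$
*where $\rho$ is $ab$-negligible. On the same event, for each $T$ there is a constant $c_T$, independent of $n_0$, such that*
$$\big|(\theta_n,\Psi_n)-\varphi_t(\theta_m,\Psi_m)\big|\le c_T\,\zeta_m\quad\text{whenever } t=\sum_{j=m}^{n-1}a_jb_j\le T. \tag{18}$$

PROOF. The first two claims follow from Proposition 5.6 and Lemma 3.1, since $U+R\to0$. Write $\approx$ for equality up to an $ab$-negligible sequence.

By Lemma 3.1, $\Phi$ is joined to $\Phi^\infty$ by a path of length $O(U)$ within a sublevel set of $f$. Lemma 3.2(b) therefore implies
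$$|\mathrm d\Psi[(I-\Pi)xr_\Phi^T]|\lesssim U|x|\qquad\text{for all }x.$$
Insert (16) into (14) with $F=\Psi$. The first term of (16) contributes zero, by Lemma 3.2(a). The second and third contribute $O(bUR)$. The last is covered by Lemma 5.4(b) with $s=ab$, $\bar p=b(U+R)$, and $\bar p'=ab$. By (13),
$$\Delta\Psi\approx-b\,\mathrm d\Psi[(I-\Pi)H\Phi uu^T]. \tag{19}$$

We next average $uu^T$. Proposition 5.5 gives $\Delta u=a\Lambda\Phi^Tw+O(a(U+R+\zeta^{20}))$. Use this in $\Delta u\,\Delta u^T$, and use (15) in the cross terms. Since $a\le R^2$,
$$\begin{aligned}\Delta(uu^T)={}&-a\mathcal L(uu^T)+a^2\Lambda\Phi^Tww^T\Phi\Lambda^T+A\nu u^T+u\nu^TA^T\\&+O\big(a(U+R+\zeta^{20})R^2+b(U+R)R\big).\end{aligned} \tag{20}$$
Define the linear map $\mathcal T(S)=\mathrm d\Psi[(I-\Pi)H\Phi\,\mathcal L^{-1}(S)]$. It is smooth in $(\theta,\Phi)$, so its increments are $O(b)$. Apply $(b/a)\mathcal T$ to (20).

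- The left side becomes $\Delta\big((b/a)\mathcal T(uu^T)\big)+O(b^2R^2/a)$, which is negligible.
- The terms containing $\nu$ are negligible by Lemma 5.4(b), with $\bar p=bR$ and $\bar p'=ab$.
- We may replace $ww^T$ by $\Sigma$, by Lemma 5.4(a) with $\bar p=ab$ and $\bar p'=ab^2$.
- The remainder is $O(bUR+bR^3+\zeta^{20}bR^2)$, which is negligible by (13).

Hence $b\,\mathcal T(\mathcal L(uu^T))\approx ab\,\mathcal T(\Lambda\Sigma_\Phi\Lambda^T)$. With (5) and (19), this says
$$\Delta\Psi\approx-ab\,\mathrm d\Psi[(I-\Pi)H\Phi C].$$
Evaluating the right side at $\Phi^\infty$ instead of $\Phi$ changes it by $O(abU)$. By Lemma 3.2(b), the result is $ab\,\mathcal G(\theta_n,\Psi_n)$. This proves (17).

Finally, $\mathcal G$ is Lipschitz, and $|\theta_n-\theta_m|\lesssim\zeta_mT$ by (9). The discrete Gronwall inequality gives (18). ∎

**LEMMA 5.8.** *Let $\alpha+\beta\le1$ and $\Phi_{n_0}\in\Omega_{\theta_{n_0}}$. Let $(\ell,\mathcal B)$ be an attracting pair with $(\theta_{n_0},\Psi_{n_0})\in\mathcal B$. Then $\ell(\theta_n,\Psi_n)\to0$ with high probability.*

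PROOF. Choose $\delta>0$ with $\{\ell\le2\delta\}\subset\mathcal B$. Let $\mathcal K$ be this compact set together with the initial point. Choose $T>0$ so that $\ell\circ\varphi_t\le\delta$ on $\mathcal K$ for all $t\ge T$.

Since $\sum a_nb_n=\infty$, we can divide the indices into consecutive windows on which $\sum a_jb_j\in[T,T+1]$. For large $n_0$, Equation (18) and the uniform continuity of $\ell$ show that a window starting in $\mathcal K$ ends in $\mathcal K$. So every window starts in $\mathcal K$.

Now fix $T'$. Every large $n$ is preceded by a window start $m$ with elapsed time in $[T',T'+T+1]$, and $m\to\infty$ with $n$. By (18),
$$\limsup_n\ell(\theta_n,\Psi_n)\le\sup_{t\ge T'}\ \sup_{\mathcal K}\ \ell\circ\varphi_t.$$
Let $T'\to\infty$. ∎

### 5.5. The Main Results

**THEOREM 5.9 (TD(0)).** *Run Gain TD under Assumptions 1–3 with $\alpha+\beta\le1$. Let $p\le K-1\le q$ be gap indices. For every $\theta_{n_0}$, $r_{n_0}$, $Y_{n_0}$ and almost every $\Phi_{n_0}$, with high probability,*
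$$\Phi_nr_n-V^{\theta_n}\to0,\qquad(I-\Pi_n)\Pi^{(p)}(\theta_n)\to0,\qquad\big(I-\Pi^{(q)}(\theta_n)\big)\Pi_n\to0.$$
*In particular, if $K-1$ is a gap index, then $\Pi_n-\Pi^{(K-1)}(\theta_n)\to0$.*

PROOF. Take the attracting pair of Proposition 5.1. By Lemma 3.2(c), $(\theta_{n_0},\Psi_{n_0})\in\mathcal B$ for almost every $\Phi_{n_0}$. Apply Lemma 5.8 and Theorem 5.7. ∎

For the next result, we measure a subspace by how well it approximates the value function $(I-\gamma P)^{-1}k'$ of another cost vector $k'$. Define
$$\mathrm{Err}_{\max}(\Pi)=\max_{k'^TDk'\le1}\big|(I-\Pi)(I-\gamma P)^{-1}k'\big|^2.$$
Let $\mathrm{Err}_{\mathrm{av}}(\Pi)$ be the mean of the same squared error when $D^{1/2}k'$ is a standard Gaussian vector.

**THEOREM 5.10 (RESIDUAL GRADIENT).** *Run Gain RG under Assumptions 1–3 with $\alpha+\beta\le1$. Suppose $\lambda_{K-1}>\lambda_K$ for all $\theta\in\Theta$. For every $\theta_{n_0}$, $r_{n_0}$, $Y_{n_0}$ and almost every $\Phi_{n_0}$, with high probability,*
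$$\Phi_nr_n-V^{\theta_n}\to0,\qquad\Pi_n-\Pi^*(\theta_n)\to0.$$
*Among $K$-dimensional subspaces containing $V$, the subspace $\Pi^*$ minimizes $\mathrm{Err}_{\max}$ and uniquely minimizes $\mathrm{Err}_{\mathrm{av}}$. In both senses it is at least as good as every subspace of dimension $K-1$.*

PROOF. Convergence follows as in Theorem 5.9, using Proposition 5.2.

Since $H^{-1}=(I-\gamma P)^{-1}D^{-1}(I-\gamma P)^{-T}$, the two errors are the largest eigenvalue and the trace of $(I-\Pi)H^{-1}(I-\Pi)$. On $\mathcal Z_\theta$, we may replace $H^{-1}$ by $QH^{-1}Q$ in this expression. The Courant–Fischer and Ky Fan principles give the optimality claims. Finally, every $(K-1)$-dimensional subspace lies in a $K$-dimensional subspace containing $V$. ∎

**THEOREM 5.11 (THE STEP-SIZE THRESHOLD).** *Run any of the three schemes under Assumptions 1–3, with a fixed policy, $\alpha+\beta>1$, and $\Phi_{n_0}\in\Omega_\theta$. With high probability, $\Pi_n$ converges to a point within $O(n_0^{-\varepsilon}+n_0^{1-\alpha-\beta})$ of $\Psi(\theta,\Phi_{n_0})$. Consequently, for any prescribed subspace and almost every $\Phi_{n_0}$, the features fail to converge to that subspace with high probability.*

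PROOF. By (17), $|\Psi_n-\Psi_m|\lesssim\zeta_m+m^{1-\alpha-\beta}$ for all $n>m$. This gives convergence and the bound. A single point of $\mathcal Z_\theta$ is a null set, so Lemma 3.2(c) gives the last claim. ∎

Square-summability of $a_n$ forces $\alpha>1/2$, and hence $\alpha+\beta>1$. The selection of spare features is therefore absent under square-summable schedules of the form in Assumption 3.

*Remark 5.12.* Fix a policy with $d^T\bar k\ne0$. As $\gamma\to1$, we have $(1-\gamma)V=(d^T\bar k)\mathbf 1+O(1-\gamma)$. The directed Laplacian $D(I-P)$ has zero row and column sums, so for TD, $QHQ=D(I-P)+O(1-\gamma)$. Suppose the $K$ eigenvalues of $D(I-P)$ with least real part are separated in real part from the others. Then $K-1$ is a gap index for $\gamma$ near one, and the limit in Theorem 5.9 is within $O(1-\gamma)$ of their invariant subspace. That subspace does not depend on the cost. If $P$ is doubly stochastic, it is the invariant subspace of $P$ for the $K$ eigenvalues of largest real part.

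*Remark 5.13.* Suppose $K-2$ and $K$ are gap indices and $\mu_{K-1},\mu_K$ form a nonreal conjugate pair. Then $e^{-tB/2}$ rotates the subspaces between $\mathcal U_{K-2}$ and $\mathcal U_K$ periodically. In this case the noise-induced flow is not a gradient flow for any function or metric. Theorem 5.9 still applies, with $p=K-2$ and $q=K$.

## 6. AN EXAMPLE WITHOUT THE GAIN

Let $N=4$, $K=3$, and
$$\psi_1=\tfrac12(1,1,-1,-1)^T,\quad\psi_2=\tfrac12(1,-1,1,-1)^T,\quad\psi_3=\tfrac12(1,-1,-1,1)^T.$$
Set
$$P=\tfrac14\mathbf 1\mathbf 1^T+\tfrac18\big(6\psi_1\psi_2^T+\psi_3\psi_3^T\big).$$
This matrix is positive and doubly stochastic, with eigenvalues $1,\frac18,0,0$. Its slowest nonconstant mode is $\psi_3$. There are two actions, chosen with equal probability and having the same transitions. Their costs in state $i$ are $1\pm\sigma(i)$, with $\sigma=(2,1,1,2)$. Assumptions 1 and 2 hold, and $v=\mathbf 1/2$.

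**THEOREM 6.1.** *In this example, let $\gamma\in(0,1)$ and let Assumption 3 hold with $\alpha+\beta\le1$. For a nonempty open set of initial features, Plain TD satisfies $\Pi_n\psi_3\to0$ with high probability. For almost all initial features, Gain TD satisfies $\Pi_n\psi_3\to\psi_3$ with high probability.*

PROOF. Here $H=(I-\gamma P)/4$, and $\mu_1=(1-\gamma/8)/4$ is a simple eigenvalue of $B$ with eigenvector $\psi_3$. The second claim is Theorem 5.9 with $p=1$ and $q=3$.

Consider Plain TD. The vector $v$ is an eigenvector of both $H$ and $H^T$. So (5) and (7) reduce to
$$\dot W=-(I-\Pi)HWC_W,\qquad M_WC_W+C_WM_W^T=W^T\Sigma W,$$
where $M_W=W^THW$. The point $W_0=[\psi_1,\psi_2]$ is an equilibrium. With $m=3\gamma/4$ and $c=3+5m/2$, at this point
$$M_W=\frac14\begin{pmatrix}1&-m\\0&1\end{pmatrix},\quad W_0^T\Sigma W_0=\frac1{16}\begin{pmatrix}10&6\\6&10\end{pmatrix},\quad C_W=\frac14\begin{pmatrix}5+mc&c\\c&5\end{pmatrix}.$$
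For $W=W_0+\psi_3X$, with $X$ a row vector, the linearization is
$$\dot X=-X(\mu_1I-M_W)C_W=-\frac\gamma{32}X\begin{pmatrix}-1&6\\0&-1\end{pmatrix}C_W.$$
The product of the last two matrices has positive determinant. Its trace is $((6-m)c-10)/4$, which is positive because $m<1$ and $c>3$. Hence $W_0$ is exponentially stable.

The distance to this equilibrium and its basin form an attracting pair. Apply Lemma 5.8 and Theorem 5.7 on the open preimage of the basin under $\Psi$. The limit is the projector onto $\operatorname{span}(v,\psi_1,\psi_2)=\psi_3^\perp$. ∎

## 7. CONCLUDING REMARKS

Two-timescale feature adaptation has an additional timescale, with step-size $a_nb_n$, on which the spare features move. Under Assumptions 1–3 with $\alpha+\beta\le1$, a $K\times K$ gain makes this motion independent of the noise covariance. Given a spectral gap, TD(0) then finds a slow invariant subspace, and the residual gradient critic finds the best subspace for all costs that contains the observed value function. Neither result needs reversibility.

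The results have limits. The probability of failure is small for a large starting index, but we do not prove almost sure convergence for a fixed one. Our constants depend on the model, so we give no sample complexity bound in terms of $N$. We show that the critic tracks a slow actor, but do not analyze the actor's own convergence. We treat only the discounted criterion, and the algorithms store the whole feature matrix. A natural next question is which subspace the noise selects when the features are confined to a parameterized subset of the Grassmannian.
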